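# Hardness of approximate iterations for matrices in tensor formats

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterations with rank truncation are a standard way to compute $A^{-1}$, $\sqrt A$ and $\operatorname{sign}(A)$ when $A$ is a short sum of Kronecker products. Their convergence theory leaves open whether a result of small rank can be found efficiently. We give negative answers under standard complexity assumptions, in the worst case over ill-conditioned matrices with an unbounded number of Kronecker factors. Let $A$ be positive definite of Kronecker rank at most 64, and suppose that some matrix of Kronecker rank at most 64 is spectrally equivalent to $A^{-1}$ with constants exponentially close to 1. Unless P = NP, no polynomial algorithm finds a preconditioner $X$ in the canonical or a tree tensor format with $\operatorname{cond}(XA)\le\operatorname{cond}(A)^{1-\theta}$, for any fixed $\theta>0$. If a starting value of relative error $\varepsilon$ is supplied, reaching $\varepsilon^m$ in these formats is still NP-hard. Under the exponential time hypothesis the cost cannot be subexponential in $m$, so Newton's iteration without truncation is optimal up to the constant in the exponent. For polynomial ranks, even one diagonal entry of $A^{-1}$ is hard to estimate if the learning-with-errors problem is hard. Finally, unless NP = RP, very accurate starting values for $\sqrt A$ and $\operatorname{sign}(A)$ cannot be improved by a factor of four in polynomial time, even if the exact result has bounded rank.

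**Mathematics Subject Classification (2020)** 65F60 · 65F08 · 15A69 · 68Q17

## 1 Introduction

We study the cost of evaluating the inverse, the square root and the sign function of a matrix

$$A=\sum_{\nu=1}^r A_\nu^{(1)}\otimes\cdots\otimes A_\nu^{(d)}. \tag{1.1}$$

The least possible $r$ is the *Kronecker rank* of $A$. The order of $A$ grows exponentially with $d$, so a computation is feasible only if it works with short representations throughout. A natural method for the inverse is the Newton–Schulz iteration

$$X_{j+1}=\Phi(X_j),\qquad \Phi(X):=X(2I-AX), \tag{1.2}$$

with a rank truncation after every step.

Hackbusch, Khoromskij and Tyrtyshnikov [12] proved that truncation preserves superlinear convergence in great generality. Their theorems need a result that is close to the format, a starting value close to the result, and a quasi-optimal truncation. Only the first of these is a property of the problem. This raises a basic question: *if the argument and the result both have small rank, can the result be computed efficiently?*

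An example shows that one must first decide how to measure accuracy. Given positive integers $a_1,\dots,a_n,T$, consider the equation

$$a_1^{x_1}\cdots a_n^{x_n}=T,\qquad x\in\{0,1\}^n, \tag{1.3}$$

and the diagonal matrix of Kronecker rank at most two

$$h:=\bigotimes_{i=1}^n\begin{bmatrix}1&0\\0&a_i\end{bmatrix}-TI. \tag{1.4}$$

If (1.3) has exactly one solution $x$, then $\tau^{-1}e_xe_x^\top$ approximates $(h^2+\tau I)^{-1}$ with relative spectral error at most $\tau$. Finding this rank-one approximation solves (1.3), whose solvability is an NP-complete question. But the approximation is singular, and it says little about problems with a useful structured inverse.

We therefore impose a much stronger requirement. For symmetric positive definite (spd) $A$ put

$$\|Y\|_A:=\|A^{1/2}YA^{1/2}\|_2,\qquad \delta_A(X):=\|X-A^{-1}\|_A. \tag{1.5}$$

For symmetric $X$, the number $\delta_A(X)$ is the spectral radius of $I-AX$, which governs the convergence of (1.2). In this case $\delta_A(X)\le\eta$ means

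$$(1-\eta)A^{-1}\le X\le(1+\eta)A^{-1}.$$

Such an $X$ solves every linear system with matrix $A$ to relative accuracy $\eta$ in the energy norm.

Assume now that $A$ has small Kronecker rank, and that there exists an spd matrix $B$ of small Kronecker rank with exponentially small $\delta_A(B)$. Our main result is that this information cannot, in general, be exploited.

1. Let both ranks be at most 64, and let a starting value with $\delta_A(X_0)\le\varepsilon\le1/24$ be given. It is NP-hard to find $X$ in a tensor format with $\delta_A(X)\le\varepsilon^m$. The iteration (1.2) without truncation does this at cost $2^{O(m)}$ times a polynomial. Under the exponential time hypothesis, $2^{o(m)}$ is impossible (Corollary 2.8).
2. Let both ranks be at most 64, with no starting value given. For every fixed $\theta\in(0,1)$ it is NP-hard to find an spd $X$ in a tensor format with $\operatorname{cond}(XA)\le\operatorname{cond}(A)^{1-\theta}$. The identity matrix achieves $\theta=0$ (Corollary 2.10).
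3. Let both ranks be polynomial. Estimating one diagonal entry of $A^{-1}$ within an exponential factor is at least as hard as the learning-with-errors problem, whatever data structures are used (Theorem 3.3).

In the first two statements the output may have any rank. It may be given in the form (1.1), as a tensor train with any ordering, or in the hierarchical format with any tree.

For the square root and the sign function the obstruction is local. Unless NP = RP, no polynomial algorithm reduces the Frobenius error of a starting value by a factor of four. This holds even if the exact result has Kronecker rank at most 16 and the relative initial error is below any fixed negative power of the condition number (Theorem 4.1).

Truncated Schulz iterations with many factors appear in [5]. Approximate inverses in tensor formats are computed by optimisation in [9,21] and, recently, in [25]. The solvers of [2,4] come with rank bounds that depend on the condition number, and [3] constructs preconditioners explicitly for elliptic problems. For graph Laplacians, sparsification provides a truncation with spectral equivalence, and a squaring iteration based on it gives a nearly linear solver [22]. Our results exclude a general tensor analogue of this approach unless P = NP.

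Known hardness results concern tensor rank and best approximation [13,14], weighted low-rank approximation [8], and positivity of matrix product operators [17]. The closest one is due to Schuch, Cirac and Verstraete [24], who showed that a ground state of small rank can be hard to find. As in the example above, that assumption concerns a single vector. Our assumption on the inverse concerns every right-hand side, and we know of no earlier hardness result under it. We borrow the use of a time register from Hamiltonian complexity [16].

All our statements are worst-case statements for growing $d$. The matrices are specially constructed, and their condition numbers may be exponentially large. Nothing is claimed about fixed $d$, hierarchical block matrices, or particular differential operators. The case in which $A^{-1}$ has *exactly* small rank remains open (see Sect. 5).

Section 2 contains the construction and proves the first two statements. Section 3 treats entries of the inverse, and Sect. 4 the square root and the sign function.

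## 2 Main result

### 2.1 Formats and complexity

We call the factors of $\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ *directions*. For a set $\alpha$ of directions, $\operatorname{rank}_\alpha X$ is the least number of terms in a representation $X=\sum_\nu Y_\nu\otimes Z_\nu$, where $Y_\nu$ acts in the directions of $\alpha$ and $Z_\nu$ in the others. The same notions of rank apply to vectors.

The *tree rank* of $X$ is the minimum, over all rooted binary trees whose leaves are the directions, of $\max_\alpha\operatorname{rank}_\alpha X$. Here $\alpha$ runs through the leaf sets of the inner nodes. The tree rank is a lower bound for the Kronecker rank and for the largest rank in any tensor-train [20] or hierarchical [10,11] representation.

A *tensor representation* is a representation of one of these three types, with rational entries. Its *length* is its number of bits, which is at least the tree rank. Products with matrices and vectors in Kronecker form, and scalar products of the resulting vectors, can be evaluated exactly in polynomial time [11]. All costs below are bit costs.

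We use the exponential time hypothesis (ETH) through its consequence [15] that 3-SAT with $s$ clauses cannot be decided in time $2^{o(s)}$. The next lemma is a standard reduction (cf. [7]).

**Lemma 2.1** *A Boolean formula of size $s$ can be transformed in polynomial time into an equation (1.3) with the same number of solutions. Here $n=O(s)$ is even, and the length of the equation is polynomial in $n$.*

*Proof* Write the formula as a circuit of $O(s)$ NAND gates. For bits $x,y,z$, the relation $z=\operatorname{NAND}(x,y)$ holds if and only if $x+y+2z+z'=3$ for some bit $z'$, which is then unique. Together with the condition that the output is 1, this gives equations $\sum_i m_{li}x_i=m_l$ with coefficients in $\{0,1,2,3\}$.

Let $p_l$ be the $l$th prime, and put $a_i=\prod_lp_l^{m_{li}}$ and $T=\prod_lp_l^{m_l}$. Unique factorisation gives the assertion. A new variable with the equation $x_i=0$ makes $n$ even if necessary. □

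### 2.2 Exact iteration

**Lemma 2.2** *Fix $r$. Let $A$ be spd, let $A$ and $X_0$ be given with at most $r$ Kronecker terms, and let $\delta_A(X_0)\le\varepsilon<1$. Then (1.2) produces a matrix $X$ in Kronecker form with $\delta_A(X)\le\varepsilon^m$, at cost $2^{O(m)}$ times a polynomial in the input length.*

*Proof* We have $I-A^{1/2}\Phi(X)A^{1/2}=(I-A^{1/2}XA^{1/2})^2$, and hence

$$\delta_A(\Phi(X))\le\delta_A(X)^2. \tag{2.1}$$

So $j=\lceil\log_2m\rceil$ steps suffice. The numbers of terms satisfy $r_{i+1}\le r_i+rr_i^2\le2rr_i^2$, which gives $r_j\le(2r^2)^{2m}$. Up to signs and powers of two, each Kronecker factor is a product of $O(m)$ input factors. □

Our matrices will have the form $A=H^\top D^2H$, with $H$ invertible and $D$ positive diagonal. By the polar decomposition of $DH$, the matrix

$$Q(X):=DHXH^\top D \tag{2.2}$$

is orthogonally similar to $A^{1/2}XA^{1/2}$. In particular, $\delta_A(X)=\|Q(X)-I\|_2$. For spd $X$ we write $\operatorname{cond}(XA)$ for the ratio of the extreme eigenvalues of $XA$. It equals $\operatorname{cond}(Q(X))$.

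**Lemma 2.3** *Let $A=H^\top D^2H$, and suppose that $\|D(HZ-I)D^{-1}\|_2\le\zeta<1$. Then $B:=ZD^{-2}Z^\top$ is spd and $\delta_A(B)\le3\zeta$.*

*Proof* With $Y=DHZD^{-1}$ we have $Q(B)=YY^\top$. The matrix $Y$ is invertible, and $\|YY^\top-I\|_2\le2\zeta+\zeta^2$. □

Thus $Z$ need not be close to $H^{-1}$. It is enough that $HZ-I$ maps coordinates of large weight to coordinates of much smaller weight. This freedom lets $B$ depend on a solution of (1.3), while $A$ depends only on the data.

### 2.3 The construction

We first need a matrix of rank two whose powers create large rank in every tree.

**Lemma 2.4** *For $k\ge3$ one can construct, in time polynomial in $k$, a tensor space $W$ with $3k$ directions, a coordinate vector $\psi\in W$, and a matrix $M$ on $W$ with two Kronecker terms, such that*

$$\|M\|_2\le2,\qquad M^k=\phi\psi^\top.$$

*The vector $\phi$ has the following property. If $\alpha$ contains between $k$ and $2k$ directions and $\|y-\phi\|<1$, then $\operatorname{rank}_\alpha y\ge2^k$.*

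*Proof* Choose a prime $q$ with $3k<q\le6k$. In each direction, index the coordinates by $(0,0)$ and by the pairs $(j,z)$ with $1\le j\le k$ and $z\in\mathbb F_q$. For $1\le i\le3k$ and $a\in\{0,1\}$ define

$$C_{i,a}e_{(j,z)}:=\begin{cases}e_{(j+1,\,iz+a)}&\text{for }j<k,\\0&\text{for }j=k.\end{cases}$$

These are partial permutation matrices, since $i\neq0$ in $\mathbb F_q$. Put

$$M:=\bigotimes_iC_{i,0}+\bigotimes_iC_{i,1},\qquad \psi:=\bigotimes_ie_{(0,0)}.$$

Then $\|M\|_2\le2$, and $M^k$ annihilates every coordinate vector other than $\psi$. By Horner's rule,

$$\phi:=M^k\psi=\sum_\pi\bigotimes_{i=1}^{3k}e_{(k,\pi(i))},$$

where $\pi$ runs through the $2^k$ polynomials over $\mathbb F_q$ of degree less than $k$ with coefficients 0 and 1.

Any $k$ values determine $\pi$. So the matricisation of $\phi$ with respect to $\alpha$ has $2^k$ singular values equal to 1. A perturbation of norm less than 1 leaves all of them nonzero. □

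Let $E$ be the shift on $\mathbb R^{k+1}$, with $Ee_j=e_{j+1}$ for $0\le j<k$ and $Ee_k=0$. We call $j$ the *time*. Put $L:=E\otimes M$, so that $L$ is nilpotent and $\|L\|_2\le2$.

In $(\mathbb R^2)^{\otimes n}$, let $\mathbf 1$ be the vector of ones and let $b$ be the first coordinate vector. Both are elementary tensors. With $h$ from (1.4) and a vector $v\in(\mathbb R^2)^{\otimes n}$, define

$$H:=\begin{bmatrix}I-I\otimes L&0&-h\otimes I\\0&I-bb^\top\otimes L&-b\mathbf 1^\top\otimes I\\0&0&I\end{bmatrix},\qquad Z_v:=\begin{bmatrix}I&0&h\otimes I\\0&I&b\mathbf 1^\top\otimes I\\0&-vb^\top\otimes L&I-I\otimes L\end{bmatrix}. \tag{2.3}$$

The matrix $H$ is invertible because $L$ is nilpotent. Multiplication gives the identity on which this section rests:

$$HZ_v-I=\begin{bmatrix}-I\otimes L&hvb^\top\otimes L&0\\0&(\mathbf 1^\top v-1)\,bb^\top\otimes L&0\\0&-vb^\top\otimes L&-I\otimes L\end{bmatrix}. \tag{2.4}$$

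The first two block rows of $H$ describe recursions in time, and the third block of unknowns drives both. If $hv=0$ and $\mathbf 1^\top v=1$, then $v$ stops the second recursion without exciting the first.

Choose rational parameters $0<t\le2^{-n-2}$ and $\omega_0,\dots,\omega_k\in(0,1]$. Put

$$\omega:=\min_{j\ge0}\omega_j,\qquad \omega_*:=\min_{j\ge1}\omega_j.$$

Let $D$ be the diagonal matrix whose entries at time $j$, in the three blocks, are

$$t^{\,j-k-1},\qquad \omega_j,\qquad \omega\,t^{\,j+1}, \tag{2.5}$$

respectively. Finally, set

$$A:=H^\top D^2H,\qquad B_v:=Z_vD^{-2}Z_v^\top. \tag{2.6}$$

We regard the block index and the time together as one direction, so that $d=1+n+3k$. Then $D$ is a single Kronecker product. The matrix $H$ has eight Kronecker terms: one for the identity, two for each occurrence of $L$, two for $h$, and one for $b\mathbf 1^\top$. The same count applies to $Z_v$ if $v$ is zero or a coordinate vector. Hence $A$ and these $B_v$ have Kronecker rank at most 64.

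**Lemma 2.5** *(a) If $t\le\rho<1/2$ and $\omega_{j+1}\le\rho\,\omega_j$ for $0\le j<k$, then $B_0$ is spd and $\delta_A(B_0)\le6\rho$.*

*(b) If $x$ solves (1.3) and $v=e_x$, then $B_v$ is spd and $\delta_A(B_v)\le12t$, for every choice of the $\omega_j$.*

*Proof* Conjugation by $D$ multiplies the blocks $(1,1)$ and $(3,3)$ of (2.4) by $t$.

For $v=0$, the only other nonzero block is $(2,2)$. Its part from time $j$ to time $j+1$ is multiplied by $\omega_{j+1}/\omega_j$. So Lemma 2.3 applies with $\zeta=2\rho$.

For $v=e_x$ we have $hv=0$ and $\mathbf 1^\top v=1$, so the only other nonzero block is $(3,2)$. Its part from time $j$ to time $j+1$ is multiplied by $\omega t^{j+2}/\omega_j\le t$. So Lemma 2.3 applies with $\zeta=4t$. □

For the lower bound we examine a single column of $Q(X)$. Let $u:=(0,\ b\otimes e_0\otimes\psi,\ 0)$, which is a coordinate vector. We consider the condition

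$$Q(X)u=\gamma(u+f)\quad\text{with}\quad\gamma\neq0,\quad f\perp u,\quad\|f\|\le2^{-k-2}\,\frac{\omega_*}{\omega_0}. \tag{2.7}$$

Here $\gamma=u^\top Q(X)u$ and $\|f\|^2=\|Q(X)u\|^2/\gamma^2-1$. Therefore (2.7) can be checked in polynomial time from any tensor representation of $X$.

**Lemma 2.6** *If (1.3) has no solution, then every $X$ satisfying (2.7) has tree rank at least $2^{k-n-2}$.*

*Proof* The diagonal entries of $h$ are now nonzero integers. So $g:=h^{-1}\mathbf 1$ exists and $t\|g\|\le1$. By (2.3), the block row

$$\Pi:=\begin{bmatrix}-g^\top\otimes I&b^\top\otimes I&0\end{bmatrix}$$

satisfies

$$\Pi H=(I-L)\Pi. \tag{2.8}$$

Put $z:=\gamma^{-1}\omega_0XH^\top Du$. From (2.2) and (2.7) we obtain $Hz=u+\omega_0D^{-1}f$.

Let $y\in W$ be the component of $\Pi z$ at time $k$. By (2.8), $\Pi z=(I-L)^{-1}\Pi Hz$. Since $\Pi u=e_0\otimes\psi$, it follows that

$$y=\phi+\omega_0\sum_{j=0}^kM^{k-j}\Bigl[\omega_j^{-1}(b^\top\otimes I)f_{2,j}-t^{\,k+1-j}(g^\top\otimes I)f_{1,j}\Bigr],$$

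where $f_{i,j}$ is the part of $f$ in block $i$ at time $j$.

For $j=0$, the first term in the bracket is orthogonal to $\psi$ because $f\perp u$. It is therefore annihilated by $M^k=\phi\psi^\top$. Each of the remaining terms in the brackets has norm at most $\|f\|/\omega_*$. Hence

$$\|y-\phi\|\le2\,(2^{k+1}-1)\,\frac{\omega_0}{\omega_*}\,\|f\|<1.$$

Now take any binary tree of directions. Starting at the root, pass repeatedly to a child containing at least half of the current directions of $W$, until at most $2k$ of these remain. We arrive at an inner node $\alpha$ containing between $k$ and $2k$ directions of $W$. By Lemma 2.4, $y$ has rank at least $2^k$ with respect to the induced splitting of $W$.

On the other hand,

$$H^\top Du=\omega_0\,(0,\ b\otimes e_0\otimes\psi,\ -\mathbf 1\otimes e_0\otimes\psi)$$

is a sum of two elementary tensors, so $\operatorname{rank}_\alpha z\le2\operatorname{rank}_\alpha X$. The vector $y$ is a linear combination of $2^n+1$ slices of $z$. Each slice arises by fixing the indices in the $n+1$ directions outside $W$, and this does not increase the rank. Thus

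$$2^k\le2\,(2^n+1)\operatorname{rank}_\alpha X\le2^{n+2}\operatorname{rank}_\alpha X.\qquad\square$$

### 2.4 Iteration with truncation

**Theorem 2.7** *Let an equation (1.3), an integer $k\ge3$ and rational numbers $\varepsilon,\eta\in(0,1/24]$ be given. In time polynomial in $k$ and in the length of these data, one can construct spd matrices $A$ and $X_0$, each with at most 64 Kronecker terms, with the following properties.*

*(a) $\delta_A(X_0)\le\varepsilon$.*

*(b) If (1.3) is solvable, there is an spd $B$ with at most 64 Kronecker terms, of polynomial length, such that $\delta_A(B)\le\eta$.*

*(c) If (1.3) is unsolvable, every $X$ with $\delta_A(X)\le\varepsilon^{2k}$ has tree rank at least $2^{k-n-2}$.*

*Proof* Use (2.6) with

$$\omega_j=(\varepsilon/6)^j,\qquad t=\min\{2^{-n-2},\ \varepsilon/6,\ \eta/12\},\qquad X_0=B_0.$$

Lemma 2.5 gives (a) and (b).

Let $\delta:=\delta_A(X)\le\varepsilon^{2k}$. Since $\|Q(X)u-u\|\le\delta$, we can write $Q(X)u=\gamma(u+f)$ with $f\perp u$, $\gamma\ge1-\delta\ge1/2$ and $\gamma\|f\|\le\delta$. As $k\ge3$,

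$$\|f\|\le2\varepsilon^{2k}\le2\cdot4^{-k}(\varepsilon/6)^k\le2^{-k-2}\,\omega_*/\omega_0.$$

So $X$ satisfies (2.7), whether or not (1.3) is solvable. Lemma 2.6 gives (c). □

**Corollary 2.8** *Fix a rational $\varepsilon\in(0,1/24]$ and consider the following task. The input consists of an integer $m$ in unary and spd matrices $A,X_0$, each with at most 64 Kronecker terms, such that $\delta_A(X_0)\le\varepsilon$. It is guaranteed that some spd $B$ of Kronecker rank at most 64 satisfies $\delta_A(B)\le\varepsilon^{m^2}$. The output is a tensor representation of any $X$ with $\delta_A(X)\le\varepsilon^m$.*

*Unless P = NP, this task has no polynomial algorithm. Under ETH, it has no algorithm whose cost is $2^{o(m)}$ times a polynomial in the input length.*

*Proof* Transform a 3-SAT formula by Lemma 2.1. Apply Theorem 2.7 with $k=2n+2$, $m=2k$ and $\eta=\varepsilon^{m^2}$. The resulting input has length polynomial in $n$.

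Run the supposed algorithm up to its time bound, which in both cases is less than $2^n$ for large $n$. Accept if it returns a tensor representation of a matrix satisfying (2.7).

If the formula is satisfiable, the guarantee holds, and the output satisfies (2.7) by the proof of Theorem 2.7. If it is not, Lemma 2.6 shows that no representation of length less than $2^n$ satisfies (2.7). We have thus decided 3-SAT in polynomial time or in time $2^{o(n)}$, respectively, where $n$ is linear in the number of clauses. □

Lemma 2.2 gives the matching upper bound $2^{O(m)}$.

The abstract theory of [12] does apply to this task for $m\ge2$. In the norm $\|\cdot\|_A$, inequality (2.1) is its convergence hypothesis with $c_\Phi=1$. An $\eta$-optimal approximation $R(X)$ of Kronecker rank at most 64, with $\eta=\varepsilon^{m^2}$, satisfies

$$\|X-R(X)\|_A\le\delta_A(X)+2\eta.$$

By [12, Theorem 2.4], the iteration $R\circ\Phi$ reaches the error $4\eta$ in $O(\log m)$ steps, and all its iterates have rank at most 64. Corollary 2.8 shows that, unless P = NP, no polynomial algorithm can imitate this process, even with larger ranks and a different tree.

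### 2.5 The case without a starting value

**Theorem 2.9** *Fix $\theta\in(0,1)$. Let an equation (1.3), an integer $k\ge3$ and a rational $\eta\in(0,1)$ be given. In time polynomial in $k$ and in the length of these data, one can construct an spd $A$ with at most 64 Kronecker terms and the following properties.*

*(a) If (1.3) is solvable, there is an spd $B$ with at most 64 Kronecker terms, of polynomial length, such that $\delta_A(B)\le\eta$.*

*(b) If (1.3) is unsolvable, every spd $X$ with $\operatorname{cond}(XA)\le\operatorname{cond}(A)^{1-\theta}$ has tree rank at least $2^{k-n-2}$.*

*Proof* Put

$$t=\min\{2^{-n-2},\eta/12\},\qquad c_0=1+T+a_1\cdots a_n+2^n,\qquad \Gamma=2^{k+3}c_0^2\,t^{-2k-2}.$$

Use (2.6) with

$$\omega_0=(2^{k+2}\Gamma)^{-\lceil1/\theta\rceil},\qquad\omega_1=\dots=\omega_k=1.$$

These numbers have polynomial length, and Lemma 2.5(b) gives (a).

To bound $\operatorname{cond}(A)$, write $H=H_1H_2$, where $H_2$ is the block diagonal of $H$. The factor $H_1$ has identity diagonal blocks and the off-diagonal blocks of $H$. Then $\|H_1^{\pm1}\|_2\le c_0$, $\|H_2\|_2\le3$ and $\|H_2^{-1}\|_2\le2^{k+1}$. By (2.5), $\operatorname{cond}(D)=t^{-2k-2}/\omega_0$. Hence

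$$\operatorname{cond}(A)^{1/2}\le\Gamma/\omega_0.$$

Let $X$ be spd with $\operatorname{cond}(XA)\le\operatorname{cond}(A)^{1-\theta}$, and let $Q=Q(X)$. Then $\gamma=u^\top Qu\ge\lambda_{\min}(Q)$ and $\|Qu\|^2\le\lambda_{\max}(Q)\,\gamma$. Writing $Qu=\gamma(u+f)$ with $f\perp u$, we get

$$\|f\|\le\frac{\|Qu\|}{\gamma}\le\operatorname{cond}(Q)^{1/2}\le\Bigl(\frac{\Gamma}{\omega_0}\Bigr)^{1-\theta}\le\frac{\Gamma\omega_0^\theta}{\omega_0}\le\frac{2^{-k-2}}{\omega_0}.$$

Since $\omega_*=1$, this is (2.7). Lemma 2.6 gives (b). □

**Corollary 2.10** *Fix $\theta\in(0,1)$ and $c\in\mathbb N$. Consider spd matrices $A$, given with $d$ directions and at most 64 Kronecker terms, for which some spd $B$ of Kronecker rank at most 64 satisfies $\delta_A(B)\le2^{-d^c}$. Unless P = NP, no polynomial algorithm finds for each such $A$ a tensor representation of an spd $X$ with*

$$\operatorname{cond}(XA)\le\operatorname{cond}(A)^{1-\theta}.$$

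*Proof* Apply Theorem 2.9 with $k=2n+2$ and $\eta=2^{-d^c}$, where $d=1+n+3k$. Its proof shows that every correct output satisfies (2.7). The test used for Corollary 2.8 therefore decides 3-SAT. □

## 3 Entries of the inverse

The results of Sect. 2 require the output to be in a tensor format. One might hope to escape them by an implicit representation, such as a product of many factors. We now ask only for a single number.

### 3.1 General framework

Let $\Omega$ be a product of finite index sets. Let $F_1,\dots,F_m$ be diagonal matrices on $\mathbb R^\Omega$ with entries 0 and 1. We call vectors $g_1,\dots,g_m$ with entries in $[-1,1]$ a *certificate* for the coordinate vector $v$ if

$$F_lv=v,\quad F_lg_l=0\quad(1\le l\le m),\qquad\sum_{l=1}^mg_l=\mathbf 1-v. \tag{3.1}$$

Since the $F_l$ commute, (3.1) implies $F_m\cdots F_1\mathbf 1=v$.

**Lemma 3.1** *Let $F_1,\dots,F_m$ and a vector $w\in\{0,1\}^\Omega$ be given in Kronecker form, and let $\eta\in(0,1)$ be rational. From these data one can construct in polynomial time an spd $A$ in Kronecker form, with one additional direction, and an index $i$ with the following property. If a coordinate vector $v$ has a certificate, then*

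$$w^\top v\le(A^{-1})_{ii}\le w^\top v+\eta^2, \tag{3.2}$$

*and there is an spd $B$ with $\delta_A(B)\le\eta$. This $B$ has a Kronecker representation whose length is polynomial in the lengths of the data and of Kronecker representations of the $g_l$.*

*Proof* We use blocks of unknowns $\sigma$, $u_{jl}$ $(0\le j<l\le m)$ and $y_0,\dots,y_{m+1}$, all in $\mathbb R^\Omega$. The block index is the additional direction. Fix a coordinate vector $b\in\mathbb R^\Omega$. Let $H$ leave $\sigma$ and the $u_{jl}$ unchanged, and let it replace the $y_j$ by

$$\begin{aligned}r_0&=y_0-\mathbf 1b^\top\sigma-\sum_{l>0}(I-F_l)u_{0l},\\ r_j&=y_j-F_jy_{j-1}-\sum_{l>j}(I-F_l)u_{jl}\qquad(1\le j\le m),\\ r_{m+1}&=y_{m+1}-bw^\top y_m.\end{aligned} \tag{3.3}$$

This matrix is unit triangular. Put $t=\eta/(3(m+2)|\Omega|)$. Let $D$ have the weight $t^{j-m-2}$ on $y_j$, the weight 1 on $\sigma$, and the weight $t^{j+1}$ on $u_{jl}$. Set $A=H^\top D^2H$, and let $i$ be the index of $b$ in the block $y_{m+1}$.

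We solve (3.3) for $y_{m+1}$. The $u_{jl}$ drop out, because $F_m\cdots F_{j+1}(I-F_l)=0$ for $l>j$. Hence

$$b^\top y_{m+1}=(w^\top v)\,b^\top\sigma+b^\top r_{m+1}+\sum_{j=0}^mw^\top F_m\cdots F_{j+1}r_j.$$

This describes row $i$ of $H^{-1}$. Since $A^{-1}=H^{-1}D^{-2}H^{-\top}$, the entry $(A^{-1})_{ii}$ equals $(w^\top v)^2$ plus a nonnegative term of size at most $(m+2)|\Omega|t^2\le\eta^2$. As $w^\top v\in\{0,1\}$, this proves (3.2).

Next, let $Z$ have identity diagonal blocks and the following further nonzero blocks:

- in column $u_{jl}$, the block $I-F_l$ in row $y_j$ and, if $j+1<l$, the block $-F_{j+1}$ in row $u_{j+1,l}$;
- in column $\sigma$, the blocks $-g_lb^\top$ in the rows $u_{0l}$, the block $vb^\top$ in each of the rows $y_0,\dots,y_m$, and $(w^\top v)bb^\top$ in row $y_{m+1}$.

All expressions (3.3) vanish on these columns. For $u_{jl}$ this holds because the $F_l$ are commuting projections, and for $\sigma$ it follows from (3.1). So the nonzero blocks of $HZ-I$ are:

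- $-F_{j+1}$ or $-bw^\top$ at the positions $(y_{j+1},y_j)$;
- $-F_{j+1}$ at the positions $(u_{j+1,l},u_{jl})$;
- $-g_lb^\top$ at the positions $(u_{0l},\sigma)$.

Each block row contains at most one of them, so $\|HZ-I\|_2\le\sqrt{m|\Omega|}$. At every listed position, the row weight is $t$ times the column weight. Hence $\|D(HZ-I)D^{-1}\|_2\le\eta/3$, and Lemma 2.3 applies to $B=ZD^{-2}Z^\top$. The length bounds follow by expanding the polynomially many blocks. □

### 3.2 Application to linear congruences with noise

We need a vector $v$ that is hard to find and nevertheless has a short certificate. Obtaining such objects from cryptographic trapdoors is an idea from proof complexity [18], carried out for lattices in [1]. The vectors $p_j$ below are a simple trapdoor in the spirit of [19].

Let $\ell$ be large, let $q$ be a prime with $\ell^4\le q\le2\ell^4$, and put

$$n=\lceil2\ell\log_2q\rceil,\qquad\Omega=\{-\ell,\dots,\ell\}^n.$$

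In the *learning-with-errors problem* one receives a uniformly random $G\in\mathbb F_q^{n\times\ell}$ and the vector

$$y=Gs+x^*\pmod q,\qquad s\in\mathbb F_q^\ell,\quad x^*\in\Omega, \tag{3.4}$$

and has to find $s$.

Regev [23, Theorem 1.1] considered independent rounded Gaussian errors of standard deviation $\alpha q/\sqrt{2\pi}$, where $\alpha\in(0,1)$ and $\alpha q>2\sqrt\ell$. He proved that a polynomial algorithm recovering $s$ yields a polynomial quantum algorithm that approximates the shortest vector length of any $\ell$-dimensional lattice within a factor $\tilde O(\ell/\alpha)$. For $\alpha q=3\sqrt\ell$, such errors lie in $\Omega$ except with exponentially small probability.

Let $c_1,\dots,c_m$ be a basis of $\{c\in\mathbb F_q^n:c^\top G=0\}$. Let $F_l$ be the diagonal matrix whose entry at $x\in\Omega$ is 1 if $c_l^\top(x-y)\equiv0\pmod q$, and 0 otherwise.

**Lemma 3.2** *Kronecker representations of the $F_l$ can be computed from $G$ and $y$ in polynomial time. For large $\ell$, the following holds with probability at least $1-(2n+1)q^{-\ell}$ over $G$. The matrix $G$ has rank $\ell$, and for all $s$ and $x^*$ the vector $e_{x^*}$ has a certificate whose Kronecker representations have length polynomial in $\ell$.*

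*Proof* Let $a\in\{0,\dots,q-1\}^n$. On $\Omega$, the integer $a^\top x$ lies in an interval of $K=2\ell nq+1$ integers. By solving a Vandermonde system, we can write any function $\varphi$ with values 0 and 1 on this interval as $\varphi(j)=\sum_{\nu=1}^K\gamma_\nu\nu^j$. Thus

$$\varphi(a^\top x)=\sum_{\nu=1}^K\gamma_\nu\prod_{i=1}^n\nu^{a_ix_i}. \tag{3.5}$$

This is a Kronecker representation of polynomial length. It applies to the indicator of any linear congruence modulo $q$, and so proves the first assertion.

For fixed $j$, consider the $2^{n-1}$ vectors

$$p=2\ell n\,e_j+\tau,\qquad\tau\in\{0,1\}^n,\quad\tau_j=0.$$

They are pairwise linearly independent over $\mathbb F_q$. Hence the vectors $p^\top G$ are uniformly distributed and pairwise independent. The number of them that vanish has mean $2^{n-1}q^{-\ell}\ge q^\ell/2$ and variance at most this mean. By Chebyshev's inequality, it is zero with probability at most $2q^{-\ell}$. Moreover, $G$ has a nontrivial kernel with probability at most $q^{\ell-n}\le q^{-\ell}$.

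So, with the stated probability, $G$ has rank $\ell$ and for every $j$ there is a vector $p_j$ of the above form with $p_j^\top G=0$. If $x\in\Omega$ and $x_j\neq x_j^*$, then over the integers

$$2\ell\le|p_j^\top(x-x^*)|\le6\ell^2n<q. \tag{3.6}$$

Write $p_j=\sum_l\lambda_{jl}c_l$ over $\mathbb F_q$. For $0\le l\le m$, let $\chi_{jl}$ be the indicator of the congruence

$$\sum_{l'\le l}\lambda_{jl'}\,c_{l'}^\top(x-x^*)\equiv0\pmod q.$$

Let $\iota_j$ be the indicator of those $x$ that first differ from $x^*$ in position $j$. It is an elementary tensor. With entrywise products, put

$$g_l:=\sum_{j=1}^n\iota_j\,(\chi_{j,l-1}-\chi_{jl}).$$

The $\iota_j$ have disjoint supports, so the entries of $g_l$ lie in $\{0,\pm1\}$. By (3.5), $g_l$ has polynomial length.

It remains to check (3.1). We have $c_l^\top y\equiv c_l^\top x^*$, so $F_le_{x^*}=e_{x^*}$. Also $\chi_{j,l-1}=\chi_{jl}$ wherever $F_l$ has the entry 1, so $F_lg_l=0$. Finally, $\chi_{j0}=\mathbf 1$, and $\iota_j\chi_{jm}=0$ by (3.6). Therefore $\sum_lg_l=\sum_j\iota_j=\mathbf 1-e_{x^*}$. □

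**Theorem 3.3** *Fix $c\in\mathbb N$. Suppose that a polynomial algorithm receives an spd $A$ in Kronecker form with $d$ directions, an index $i$, and an integer $r$ in unary. Suppose that it estimates $(A^{-1})_{ii}$ within a factor $2^{d^c}$ whenever some spd $B$, with a Kronecker representation of length at most $r$, satisfies $\delta_A(B)\le2^{-d^c}$.*

*Then (3.4) can be solved in polynomial time, for all $s$ and $x^*$ and all but an exponentially small fraction of the matrices $G$.*

*Proof* Let $G$ have the properties in Lemma 3.2. Put $d=n+1$ and $\eta=2^{-2d^c}$. For $1\le j\le n$ and $|a|\le\ell$, let $w$ be the indicator of $x_j=a$, which is an elementary tensor.

Construct $A$ and $i$ by Lemma 3.1. The two lemmas show that a suitable $B$ exists, with $r$ a fixed polynomial in $\ell$. By (3.2), $(A^{-1})_{ii}\ge1$ if $x_j^*=a$, and $(A^{-1})_{ii}\le2^{-4d^c}$ otherwise. The algorithm distinguishes these cases.

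So $n(2\ell+1)$ calls determine $x^*$, and Gaussian elimination then gives $s$. □

The same conclusion follows from a polynomial solver for these matrices that returns, for $Az=e_i$, an approximation $\tilde z$ with accessible entries and relative energy error at most $1/2$. Indeed,

$$|z_i-\tilde z_i|=|z^\top A(z-\tilde z)|\le\tfrac12z^\top Az=\tfrac12(A^{-1})_{ii}.$$

## 4 The square root and the sign function

For the inverse, a step of (1.2) costs two products, and the difficulty lies in the truncation and the starting value. For the other two functions we show that the step itself is hard. We now use the Frobenius norm, in which tree formats have efficient quasi-optimal truncations [10,20].

**Theorem 4.1** *Fix $c\in\mathbb N$. Let $f$ be the square root, with $A$ spd, or the sign function, with $A$ symmetric and invertible. Consider inputs $A,X_0$, given with $d$ directions and at most 16 Kronecker terms, such that $f(A)$ has Kronecker rank at most 16 and*

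$$\|X_0-f(A)\|_F\le\bigl(2^d\operatorname{cond}(A)\bigr)^{-c}\,\sigma_{\min}(f(A)). \tag{4.1}$$

*Unless NP = RP, no polynomial algorithm returns for all these inputs a matrix $X$ with*

$$\|X-f(A)\|_F\le\tfrac14\|X_0-f(A)\|_F, \tag{4.2}$$

*in any form from which single entries can be computed in polynomial time.*

*Proof* By the theorem of Valiant and Vazirani [26], NP = RP if a randomised polynomial algorithm distinguishes uniquely satisfiable formulas from unsatisfiable ones. A proposed solution of (1.3) can be checked. By Lemma 2.1, it therefore suffices to find the solution $x^*$ of (1.3) when it is unique and $n$ is even.

Put $N=2^n$ and $\mu=1/(4N)$. Let

$$U=N^{-1/2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}^{\otimes n}.$$

This matrix is symmetric and orthogonal, and $U\mathbf 1=\sqrt N\,b$ with $b$ the first coordinate vector. For rational $0<\tau\le1/2$ define

$$J:=\begin{bmatrix}Uh^2U&0\\0&I\end{bmatrix}+\begin{bmatrix}N&-\tau\sqrt N\\-\tau\sqrt N&\tau^2-1\end{bmatrix}\otimes bb^\top-\mu I. \tag{4.3}$$

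Expanding $h^2$ and collecting the terms whose last $n$ factors are identities, we obtain a rational representation of $J$ with four Kronecker terms and $d=n+1$. It does not involve $x^*$.

*The spectrum of $J$.* Put $v=Ue_{x^*}$, $w=(\tau v,\ b)$ and $w_0=(0,\ b)$. From $he_{x^*}=0$ and $b^\top v=N^{-1/2}$ we get $Jw=-\mu w$.

Delete the row and the column of $w_0$ from $J+\mu I$. The remaining matrix is block diagonal, with blocks $U(h^2+\mathbf 1\mathbf 1^\top)U$ and $I$. For any $z\in\mathbb R^N$,

$$z^\top(h^2+\mathbf 1\mathbf 1^\top)z\ge\sum_{x\neq x^*}z_x^2+(\mathbf 1^\top z)^2\ge\frac{\|z\|^2}{N+1}.$$

The second inequality follows from the Cauchy–Schwarz inequality applied to $z_{x^*}=\mathbf 1^\top z-\sum_{x\ne x^*}z_x$. Since $1/(N+1)\ge2\mu$, interlacing shows that $-\mu$ is a simple eigenvalue of $J$ and that all other eigenvalues are at least $\mu$.

*The inputs.* Let $P=ww^\top/(1+\tau^2)$ and $P_0=w_0w_0^\top$. We take

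$$\begin{aligned}A&=J,&\operatorname{sign}(A)&=I-2P,&X_0&=I-2P_0,\\ \text{or}\quad A&=J^2,&\sqrt A&=J+2\mu P,&X_0&=J+2\mu P_0.\end{aligned} \tag{4.4}$$

The projection $P$ has Kronecker rank at most four. So all these matrices have rank at most 16, and $A$ and $X_0$ can be written down without knowing $x^*$. Furthermore,

$$\|P-P_0\|_F=\frac{\sqrt2\,\tau}{\sqrt{1+\tau^2}}.$$

In both cases this gives $\|X_0-f(A)\|_F\le3\tau\,\sigma_{\min}(f(A))$. Independently of $\tau$, we have

$$\operatorname{cond}(J)\le4N\bigl((T+a_1\cdots a_n)^2+3N\bigr).$$

Hence a computable $\tau$ of polynomial length ensures (4.1).

*Recovery of $x^*$.* Let $X$ satisfy (4.2). Solving the relevant formula in (4.4) for $P$, with $X$ in place of $f(A)$, gives access to the entries of a matrix $\tilde P$ with

$$\|\tilde P-P\|_F\le\tfrac14\|P_0-P\|_F.$$

The first block of the column $Pw_0$ is $\tau v/(1+\tau^2)$. Rescaling the same part of $\tilde P$, we obtain a vector $\tilde v$ with

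$$\|\tilde v-v\|^2\le\frac{1+\tau^2}{8}<\frac16.$$

The entries of $v$ are $v_\xi=N^{-1/2}(-1)^{\xi\cdot x^*}$ for $\xi\in\{0,1\}^n$. So $\tilde v_\xi$ has the sign of $v_\xi$ for at least five sixths of all $\xi$.

Choose $\xi$ uniformly at random, and let $\xi'$ arise from it by changing bit $i$. With probability at least $2/3$, the product $\tilde v_\xi\tilde v_{\xi'}$ has the sign $(-1)^{x_i^*}$. This is the self-correction of [6]. Majority votes over $O(\log n)$ trials for each $i$ recover $x^*$ with high probability. □

For the square root, these inputs satisfy the hypotheses of [12, Theorem 2.2] for Newton's method when $\tau$ is small. Indeed, the error $Y$ after one step solves

$$X_0Y+YX_0=(X_0-\sqrt A)^2$$

(see [12, Sect. 4.2.1]). For $\tau\le1/6$ we have $X_0\ge(\mu/2)I$, and hence

$$\|Y\|_F\le3\tau\,\|X_0-\sqrt A\|_F.$$

For small $\tau$, one Newton step followed by a quasi-optimal tensor-train truncation to rank 16 therefore achieves (4.2). By Theorem 4.1, this step cannot be carried out in polynomial time unless NP = RP.

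## 5 Concluding remarks

An iteration with truncation needs a starting value, a truncation operator and an iteration step. For matrices with many Kronecker factors, each of these can be the obstacle to an efficient algorithm, under the stated complexity assumptions. Corollary 2.10 concerns the starting value, Corollary 2.8 the truncation in the norm (1.5), and Theorem 4.1 the step. A polynomial cost bound must therefore use more about the problem than the rank information assumed here, for instance a moderate condition number or the structure of a differential operator.

One case is not settled. The weights (2.5) range over $2k+2$ powers of $t$, while the guaranteed accuracy is of order $t$. Our theorems on the inverse thus do not cover the assumption that $A^{-1}$ has small rank exactly, or up to a relative error far below $1/\operatorname{cond}(A)$. In that regime, the Frobenius-norm theory of [12] gives an efficient local method in tree formats. Whether a starting value for it can be found in polynomial time remains open.
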